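# Finite Unions and Boolean Combinations of Reversible Tree Languages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which regular tree languages are finite unions of k-reversible tree languages, and which are Boolean combinations of them. The Boolean combinations are characterized by two conditions: iterated contexts commute, and they can be shared between disjoint occurrences of a subtree. The finite unions are those in which iterated contexts can also be deleted. Both properties are decidable in polynomial time from a complete deterministic automaton, whether or not k is given. These results extend theorems of Pin and Ash from strings to trees.**

***Index Terms*—Commuting idempotents, grammatical inference, regular tree languages, reversible automata.**

## I. Introduction

A learner that receives only positive examples has to restrict its hypotheses. One of the best known restrictions is Angluin's k-reversibility [1]. Sakakibara [2] carried zero-reversibility over to trees. López, Sempere and García [3] defined the k-reversible tree languages and proposed a polynomial inference algorithm for them. These languages also belong to Fernau's family of function distinguishable tree languages [4].

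The class is closed under neither union nor complement, and in [3] it is shown to be incomparable with the k-testable tree languages. A set of patterns outside the class may nevertheless consist of several k-reversible parts, or be described by several k-reversible tests. This suggests a question: *which regular tree languages can be assembled from finitely many k-reversible ones, and which k is needed?*

For strings the answer is known. Pin [5] characterized the finite unions of zero-reversible languages by two conditions: the idempotents of the syntactic monoid commute, and idempotent factors can be deleted from accepted words. Lombardy [6] constructed the corresponding automata, and García *et al.* [7] treated unions of k-reversible string languages. The Boolean combinations of zero-reversible languages are characterized by commutation alone. This is the language form of Ash's theorem on semigroups with commuting idempotents [8], [9] (see [10] for recent work). For trees, the closest work we know is that of Place and Segoufin [11] on local testability. We know of no earlier characterization of either closure of the k-reversible tree languages.

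Trees raise two difficulties. First, the string conditions are no longer sufficient, because different branches constrain each other. Second, the classical proofs cut a word into a bounded number of factors, whereas a run on a tree can change strongly connected component at arbitrarily many incomparable nodes. We show that a single further condition accounts for all the interaction between branches. In place of a factorization, we insert as many idempotents into a tree as its state allows. We then show that the resulting run is determined by one fixed reset free automaton.

Section II fixes the notation. Section III states the characterization and proves that its conditions are necessary. Sufficiency is proved in Section IV for finite unions and in Section V for Boolean combinations. Section VI gives the decision algorithm. Section VII locates the other classes considered in [3] and corrects two inclusions stated there. The conclusions close the paper.

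## II. Notation and Definitions

Let $V$ be a finite ranked alphabet, $V_n$ its symbols of rank $n$, and $V^T$ the set of trees over $V$. The *k-root* $\mathrm{root}_k(t)$ is the restriction of $t$ to the nodes at distance at most $k$ from the root. Equality of k-roots is a congruence of finite index.

A *context* is a tree with exactly one occurrence of a new leaf $\bullet$, its *link point*. The tree $\bullet$ is itself a context. We write $ct$ for the result of substituting a tree or context $t$ at the link point of $c$, and $c^j$ for the $j$-fold composition of $c$. An *m-context* $d$ has $m$ link points, numbered in any order, and substitution is written $d[t_1,\dots,t_m]$.

*Automata* are finite, deterministic, bottom-up and possibly partial. A transition $\sigma(q_1,\dots,q_n)\to q$, with $n\ge0$, has *inputs* $q_i$ and *target* $q$. The state reached by an automaton $B$ on $t$, when it exists, is $B(t)$. The graph of $B$ has an arc from each input of a transition to its target. *Reachability* and *components* (always strongly connected) refer to this graph.

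Two transitions *collide at* $i$ if they have the same symbol, rank and target, and their inputs differ at position $i$ and nowhere else. An automaton is

- *reset free* if no two transitions collide;
- *weakly reset free* if, whenever two transitions collide at $i$, neither of their $i$th inputs is reachable from the target;
- *Latin* if it is complete and reset free.

A direct product of Latin automata is Latin.

Let $t^{-1}T$ be the set of contexts $c$ with $ct\in T$. Following [3, Th. 3.4], and treating leaves like any other tree, we call a regular language $T$ *k-reversible* if

$$cs\in T,\quad ct\in T,\quad \mathrm{root}_k(s)=\mathrm{root}_k(t)\quad\Longrightarrow\quad s^{-1}T=t^{-1}T .$$

We call $T$ *reversible* if this holds without the hypothesis on k-roots. Contexts act injectively on the states of a reset free automaton. Hence such an automaton accepts a reversible language when it has one final state, and a finite union of reversible languages in general.

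The next lemma is the embedding theorem for partial Latin hypercubes. The Appendix proves it in the form we need.

*Lemma 2.1 (Evans [12], Cruse [13]):* Every reset free automaton can be extended to a Latin automaton by adding states and transitions.

## III. A Characterization by Iterated Contexts

Let $T$ be a regular tree language. Let $\omega\ge2$ be an integer such that, for every context $e$, the context $e^\omega$ acts idempotently on the minimal complete automaton of $T$. If this automaton has $N$ states, any multiple of $2N!$ will do. The action of $e^\omega$ does not depend on the choice.

We consider three conditions, called *deletion*, *commutation* and *sharing*:

$$
\begin{aligned}
(\mathrm D_k)&\qquad c\,e^\omega t\in T\ \Longrightarrow\ ct\in T,\\
(\mathrm C_k)&\qquad c\,e^\omega f^\omega t\in T\iff c\,f^\omega e^\omega t\in T,\\
(\mathrm S_k)&\qquad d[e^\omega t,\ t]\in T\iff d[e^\omega t,\ e^\omega t]\in T .
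\end{aligned}
$$

Each is required for all trees $t$, contexts $c,e,f$ and 2-contexts $d$ such that

$$\mathrm{root}_k(et)=\mathrm{root}_k(ft)=\mathrm{root}_k(t).$$

We write (D), (C), (S) for the same conditions without the restriction on k-roots.

**Theorem 3.1:** Let $T$ be a regular tree language and $k\ge0$.

1. $T$ is a finite union of k-reversible tree languages if and only if it satisfies $(\mathrm D_k)$, $(\mathrm C_k)$ and $(\mathrm S_k)$.
2. $T$ is a Boolean combination of k-reversible tree languages if and only if it satisfies $(\mathrm C_k)$ and $(\mathrm S_k)$.

When all ranks are at most one there are no 2-contexts, and sharing is vacuous. In general it cannot be omitted.

*Example 3.2:* Let $\sigma$ be binary, $\alpha,\beta$ unary and $a$ a leaf, and let

$$T=\{\sigma(ua,\ \alpha^ja): u\in\{\alpha,\beta\}^*,\ j\ge0\}.$$

Each branch ranges over a reversible language. If $e^\omega$ occurs in a tree of $T$, then $e$ contains no $\sigma$, so it is a string of unary symbols. Deleting or exchanging such strings inside a branch preserves membership, so $T$ satisfies (D) and (C).

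Now take $t=\alpha^{k+1}a$ and $e=\alpha^{k+1}\beta\bullet$. Then $\sigma(e^\omega t,t)\in T$ and $\sigma(e^\omega t,e^\omega t)\notin T$. Thus $(\mathrm S_k)$ fails for every $k$. □

*Lemma 3.3:* The conditions of Theorem 3.1 are necessary.

*Proof:* One exponent $\omega$ serves for any finite family of languages. With such an exponent, $(\mathrm C_k)$ and $(\mathrm S_k)$ are preserved by Boolean operations, and $(\mathrm D_k)$ by unions. So we may assume that $T$ is k-reversible.

Suppose that $e^\omega t$ is a subtree of a member of $T$, say $ce^\omega t\in T$. Then also $ce^\omega(e^\omega t)\in T$. Since $t$ and $e^\omega t$ have the same k-root, they have the same quotient. This proves $(\mathrm D_k)$. It also proves $(\mathrm S_k)$, both sides of which are false when $e^\omega t$ occurs in no member of $T$.

Finally, let $ce^\omega f^\omega t\in T$. Then $f^\omega t$ has the quotient of $t$, so $ce^\omega t\in T$, and $e^\omega t$ has the quotient of $t$ as well. Hence $e^\omega f^\omega t$ and $f^\omega e^\omega t$ both have the quotient of $t$. □

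For sufficiency, the parameter $k$ can be moved into the alphabet.

*Lemma 3.4:* To prove Theorem 3.1, it is enough to prove the following over every alphabet: (D), (C) and (S) imply that a regular language is a finite union of reversible languages, and (C) and (S) imply that it is a Boolean combination of them.

*Proof:* Obtain $\hat t$ from $t$ by adding to the label of each node the k-roots of the subtrees at its children. The language $\hat T=\{\hat t:t\in T\}$ is regular. Call the trees $\hat t$ *valid*, and call $\mathrm{root}_k(t)$ the *type* of $\hat t$. Subtrees of a valid tree are valid. Replacing one of them by a valid tree of the same type preserves validity and type.

Choose $\omega$ suitable for both $T$ and $\hat T$. If $e^\omega u$ is valid, then $u$ and $eu$ have the same type. Indeed, for $e\ne\bullet$ both stand at the link point of a copy of $e$, where the label of the parent prescribes the type.

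Consequently, if the premise of (D), or either side of (C) or (S), displays a valid tree, then both trees in that condition are valid. Erasing the added labels then gives an instance of the corresponding condition with subscript $k$. In all other cases the condition holds trivially for $\hat T$. So each condition with subscript $k$ for $T$ implies the unrestricted condition for $\hat T$.

Now let $R$ be reversible over the new alphabet. If $s$ and $t$ have the same k-root, then for each context $c$ there is a single context $\hat c$ with $\widehat{cs}=\hat c\hat s$ and $\widehat{ct}=\hat c\hat t$. Hence the regular language $\{t:\hat t\in R\}$ is k-reversible. Inverse images commute with Boolean operations, so a decomposition of $\hat T$ gives one of $T$. □

## IV. Finite Unions of Reversible Tree Languages

We first show that the collisions of a weakly reset free automaton can be removed. For strings this is done by copying components [6], [14]. For trees we use Lemma 2.1.

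*Lemma 4.1:* Let $B$ be weakly reset free. There is a Latin automaton $Q$ such that $Q(s)=Q(t)$ implies $B(s)=B(t)$ whenever $B(s)$ and $B(t)$ are defined. Moreover, for any choice of final states, $B$ accepts a finite union of reversible languages.

*Proof:* List the components $K_1,\dots,K_l$ of $B$ so that no arc leads to an earlier component. Let $W_j$ be the set of trees $t$ with $B(t)\in K_1\cup\dots\cup K_j$. It is closed under subtrees. We construct Latin automata $Q_j$ such that $Q_j(t)$ determines $B(t)$ on $W_j$. For $Q_0$ we take the complete automaton with one state.

Given $Q_{j-1}$, let $B_j$ be the restriction of $Q_{j-1}\times B$ to the states reached on $W_j$. Suppose that two transitions of $B_j$ collide at $i$, with $i$th inputs $(z,p)$ and $(z',p')$. Since $Q_{j-1}$ is reset free, $z=z'$, and therefore $p\ne p'$. By the choice of $Q_{j-1}$, one of $p,p'$ lies in $K_j$. The target of the two underlying transitions of $B$ then lies in $K_j$ too, so this input is reachable from it. This contradicts the hypothesis on $B$.

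Thus $B_j$ is reset free, and we let $Q_j$ be a Latin extension of it. Finally, take $Q=Q_l$. The reset free automaton $B_l$, with suitable final states, accepts the language of $B$. □

For the rest of this section and in Section V, $T$ is a regular language satisfying (C) and (S). Let $A$ be its minimal complete automaton, with state set $P$ and transition function $\delta$. Write $s\equiv t$ when $A(s)=A(t)$.

Let $M$ be the monoid of maps $P\to P$ induced by contexts, composed from right to left, and let $E$ be its set of idempotents. A state $q$ is reachable from $p$ exactly when $q\in Mp$. Every element of $E$ is induced by some $e^\omega$. Since $A$ is minimal, (C) and (S) therefore say that

$$\varepsilon\theta=\theta\varepsilon,\tag{1}$$

$$d[\varepsilon p,\ p]=d[\varepsilon p,\ \varepsilon p]\tag{2}$$

for all $\varepsilon,\theta\in E$, all $p\in P$ and all 2-contexts $d$. By (1), $E$ is closed under products, and it is partially ordered by $\varepsilon\le\theta\iff\varepsilon\theta=\varepsilon$.

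*Lemma 4.2:* If $\varepsilon\in E$ and $p$ is reachable from $\varepsilon p$, then $\varepsilon p=p$.

*Proof:* Let $\mu\varepsilon p=p$ with $\mu\in M$, and put $\theta=(\mu\varepsilon)^\omega$. Then $\theta p=p$ and $\theta\varepsilon=\theta$. Hence $\varepsilon p=\varepsilon\theta p=\theta\varepsilon p=p$. □

A *forest* is a sequence $(w_1,\dots,w_m)$ of trees. An *annotation* assigns an idempotent $\varepsilon_x\in E$ to each node $x$. Its *run* $\lambda$ is defined from the leaves upward. If $x$ has label $\sigma$ and children $x_1,\dots,x_n$, then

$$\lambda^-(x)=\delta(\sigma,\lambda(x_1),\dots,\lambda(x_n)),\qquad \lambda(x)=\varepsilon_x\lambda^-(x).$$

This is the run of $A$ after a context inducing $\varepsilon_x$ has been inserted above each node $x$.

Let $p_1,\dots,p_m$ be the values of $\lambda$ at the roots. The annotation is *neutral* if

$$d[p_1,\dots,p_m]=A(d[w_1,\dots,w_m])\quad\text{for every } m\text{-context } d.$$

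The annotation by identities is neutral. So every forest has a neutral annotation that is minimal in the pointwise order.

*Lemma 4.3:* Let $\lambda$ be the run of a minimal neutral annotation. The transitions $\sigma(\lambda(x_1),\dots,\lambda(x_n))\to\lambda(x)$, taken over all nodes $x$, form a deterministic and weakly reset free automaton.

*Proof:* We use minimality in the following form.

(∗) If $\theta\in E$ and replacing $\varepsilon_x$ by $\theta\varepsilon_x$ gives a neutral annotation, then $\theta\varepsilon_x=\varepsilon_x$, and hence $\theta\lambda(x)=\lambda(x)$.

For determinism, let $x\neq y$ be nodes with $\lambda^-(x)=\lambda^-(y)=p$. We show that $\varepsilon_xp=\varepsilon_yp$. There are two cases.

- *Neither node is an ancestor of the other.* Place the annotated forest in any $m$-context. The final state is $d[\varepsilon_yp,p]$ for a 2-context $d$ whose link points lie just above the context inserted at $y$ and just below the one inserted at $x$. By (2), this state is unchanged when $\varepsilon_x$ is replaced by $\varepsilon_x\varepsilon_y$. So (∗) gives $\varepsilon_y\varepsilon_xp=\varepsilon_xp$. Symmetrically $\varepsilon_x\varepsilon_yp=\varepsilon_yp$, and (1) gives the claim.

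- *One node, say $x$, is an ancestor of the other.* The annotated context between them induces a map $\mu\in M$ with $\mu\varepsilon_yp=p$. By Lemma 4.2, $\varepsilon_yp=p$, and so $\mu p=p$. Put $\nu=\mu^{2\omega-1}$ and $\theta=\nu\varepsilon_x\mu$. The map $\mu\nu$ is idempotent, it fixes $p$, and $\nu\mu\nu=\nu$. By (1),
$$\theta^2=\nu\varepsilon_x(\mu\nu)\varepsilon_x\mu=\theta,\qquad \varepsilon_x\mu\theta p=\varepsilon_x(\mu\nu)\varepsilon_xp=\varepsilon_xp .$$
Thus replacing $\varepsilon_y$ by $\theta\varepsilon_y$ leaves $\lambda(x)$ unchanged, and the annotation stays neutral. By (∗), $p=\theta p=\nu\varepsilon_xp$. Lemma 4.2 now gives $\varepsilon_xp=p$.

Next, suppose that the transitions at $x$ and $y$ collide at $i$. Let $q$ be their target, and put $p=\lambda(x_i)$ and $p'=\lambda(y_i)$, so that $p\ne p'$. Suppose that $p'$ is reachable from $q$ in the new automaton. Each arc of that automaton is realized by an element of $M$, so $p'=\nu q$ for some $\nu\in M$.

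Let $\mu\in M$ be obtained from $\delta(\sigma,\dots)$ by fixing the common inputs at the positions other than $i$. Then $q=\varepsilon_x\mu p=\varepsilon_y\mu p'$. The state $\mu p'$ is reachable from $q$, so Lemma 4.2 gives $\mu p'=q$. Since $\varepsilon_xq=q$, the map $\varepsilon_x\mu$ sends both $p$ and $p'$ to $q$.

The idempotent $\theta=(\nu\varepsilon_x\mu)^\omega$ therefore sends $p$ to $p'$, and replacing $\varepsilon_{x_i}$ by $\theta\varepsilon_{x_i}$ leaves $\lambda(x)=q$ unchanged. By (∗), $p=\theta p=p'$, a contradiction. □

There are finitely many weakly reset free automata with states in $P$. Apply Lemma 4.1 to each, and let $Q$ be the product of the resulting Latin automata. This automaton is fixed until the end of Section V. For a tree or forest $w$, let $\mathrm{tr}(w)$ be the set of transitions of $Q$ used on $w$. For a node $x$, let $Q(x)$ be the state of $Q$ at $x$.

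*Lemma 4.4:* For every forest $w$ there are a neutral annotation and a map $\pi$, from the states of $Q$ occurring in $w$ to $P$, such that the run is $\lambda(x)=\pi(Q(x))$. Moreover, let $t$ be a tree with $\mathrm{tr}(t)\subseteq\mathrm{tr}(w)$, and give each node of $t$ the idempotent of a node of $w$ that uses the same transition. Then the run on $t$ is also $x\mapsto\pi(Q(x))$.

*Proof:* Take a minimal neutral annotation, and let $B$ be the automaton of Lemma 4.3. The run of $B$ on $w$ is $\lambda$. By the choice of $Q$, the state $Q(x)$ determines $\lambda(x)$, and this defines $\pi$.

The second assertion follows by induction from the leaves. Two nodes using the same transition of $Q$ have the same label, the same $Q$-state, and the same $Q$-states at their children. □

*Proof of Theorem 3.1, part 1:* By Lemmas 3.3 and 3.4, it remains to treat a language $T$ satisfying (D), (C) and (S). For $s\in T$, put

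$$R_s=\{t: Q(t)=Q(s),\ \mathrm{tr}(t)\subseteq\mathrm{tr}(s)\}.$$

This language contains $s$. It is reversible, because it is accepted by a subautomaton of $Q$ with one final state. Only finitely many different sets $R_s$ arise.

Apply Lemma 4.4 to the forest $(s)$. Neutrality gives $\pi(Q(s))=A(s)$. Hence every $t\in R_s$ has an annotation whose run ends in the final state $A(s)$. By (D), the inserted idempotents can be removed one at a time without losing acceptance, so $t\in T$. Therefore $T=\bigcup_{s\in T}R_s$. □

## V. Boolean Combinations of Reversible Tree Languages

We no longer assume (D). We shall transform two suitably similar trees into a common tree by inserting and exchanging loops of $Q$. This strategy comes from the study of local testability, in [15] for strings and in [11] for trees. Here the operations on loops must first be derived from (1) and (2).

*Lemma 5.1:* Let $w=(w_1,\dots,w_m)$ be a forest, and let $e$ be a context with $Q(ew_1)=Q(w_1)$ and $\mathrm{tr}(ew_1)\subseteq\mathrm{tr}(w)$. Then, for every $m$-context $d$,

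$$d[ew_1,w_2,\dots,w_m]\equiv d[w_1,w_2,\dots,w_m].$$

*Proof:* Annotate $w$ as in Lemma 4.4. Let $w_i'$ be obtained from $w_i$ by inserting contexts that induce the chosen idempotents. By neutrality, the $w_i$ can be replaced simultaneously by the $w_i'$ on each side of the claimed equivalence. Annotate the nodes of $e$, as they occur in $ew_1$, by the rule of Lemma 4.4.

In $d[ew_1',w_2',\dots,w_m']$, consider the nodes of $e$ that are off the path to its link point. We insert their idempotents one at a time, from the leaves upward. When a node $x$ is treated, its subtree has state $p=\lambda^-(y)$, where $y$ is the node of $w$ that supplied its idempotent $\varepsilon_y$. Some $w_i'$ has a subtree of state $\varepsilon_yp$, and that subtree is disjoint from the one at $x$. By (2), the insertion does not change the state of the whole tree. Call the resulting context $e'$.

It remains to show that $e'w_1'\equiv w_1'$. Let $\mu_1,\dots,\mu_l\in M$ be the maps induced by the successive steps from the link point of $e'$ to its root. The annotated run along this path satisfies

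$$p_j=\theta_j\mu_jp_{j-1}\quad(\theta_j\in E),\qquad p_0=p_l=\pi(Q(w_1))=A(w_1').$$

Going around this cycle, $\mu_jp_{j-1}$ is reachable from $p_j$. By Lemma 4.2, $p_j=\mu_jp_{j-1}$ for every $j$. Hence $e'$ fixes $A(w_1')$. □

*Lemma 5.2:* If $Q(ew)=Q(fw)=Q(w)$ for a tree $w$, then $efw\equiv few$.

*Proof:* Let $u$ be any tree with $Q(u)=Q(w)$. Then $\mathrm{tr}(eeu)=\mathrm{tr}(eu)$, so Lemma 5.1 gives $eeu\equiv eu$. Thus $e^\omega u\equiv eu$, and likewise $f^\omega u\equiv fu$. By (1),

$$efw\equiv e^\omega f^\omega w\equiv f^\omega e^\omega w\equiv few.\qquad\square$$

Fix a set $\Delta$ of transitions of $Q$. Components now refer to the graph of $\Delta$, and a *Δ-tree* is a tree $t$ with $\mathrm{tr}(t)\subseteq\Delta$. A component is *branching* if some transition of $\Delta$ has its target and its inputs at two different positions in that component. A transition is an *entry* if none of its inputs lies in the component of its target.

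Let $t$ be a Δ-tree whose state lies in a nonbranching component. The nodes with states in that component form a path starting at the root. The last node of the path uses an entry $\tau$, which gives a unique decomposition $t=g\,\sigma(t_1,\dots,t_n)$ with $\tau$ used at the displayed node. We define the *outline* of a Δ-tree by

$$
o(t)=\begin{cases}Q(t),&\text{if the component of }Q(t)\text{ is branching},\\ (Q(t),\tau,o(t_1),\dots,o(t_n)),&\text{otherwise.}\end{cases}
$$

The states $Q(t_i)$ lie in strictly earlier components, so there are finitely many outlines.

*Lemma 5.3:* The Δ-trees with a given outline form a finite union of reversible languages.

*Proof:* The outline of a Δ-tree $\sigma(t_1,\dots,t_n)$ is determined by $\sigma$ and the $o(t_i)$. This is clear if its state lies in a branching component or its root uses an entry. Otherwise exactly one $t_i$ has its state in the same component, and the outline is $o(t_i)$ with the first coordinate updated. So the outlines are the states of an automaton that is defined exactly on the Δ-trees.

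Suppose that two of its transitions collide at $i$, and that one of the two $i$th inputs is reachable from the target. Since $Q$ is reset free, both inputs have the same $Q$-state $z$. This state lies in the component of the $Q$-state of the target. If the component is branching, both inputs equal $z$. Otherwise both are obtained from the target by changing its first coordinate to $z$. In either case they are equal, a contradiction.

The automaton is thus weakly reset free, and Lemma 4.1 applies. □

*Lemma 5.4:* If $\mathrm{tr}(s)=\mathrm{tr}(t)=\Delta$ and $o(s)=o(t)$, then $s\equiv t$.

*Proof:* Call a decomposition $cw$ *full* if $\mathrm{tr}(cw)=\Delta$ and no proper ancestor of the root of $w$ has its state in the component of $Q(w)$. We first observe:

(†) If $cw$ is full and $ew$ is a Δ-tree with $Q(ew)=Q(w)$, then $cew\equiv cw$ and $\mathrm{tr}(cew)=\Delta$.

Indeed, $Q(w)$ is reachable from the target of every transition of $ew$. By fullness, it is not reachable from the state of any proper ancestor of $w$ in $cw$. So every transition of $ew$ is used in the forest formed by $w$ and the subtrees hanging from the path above it. Lemma 5.1 then gives the equivalence. The insertion loses no transition, which proves (†).

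We now prove the following claim by induction on the component $K$ of $Q(w)$, in topological order.

*If $cw$ and $c'w'$ are full and $o(w)=o(w')$, then there is a tree $u$ with $Q(u)=Q(w)$ such that*

$$cu\equiv cw,\qquad c'u\equiv c'w',\qquad \mathrm{tr}(cu)=\mathrm{tr}(c'u)=\Delta .$$

Put $z=Q(w)=Q(w')$. Every input of a transition of $\Delta$ is the state of a subtree of $s$. Hence every path in the graph of $\Delta$ is realized by a context that uses only transitions of $\Delta$.

Suppose first that $K$ is branching. Take a transition with its target and two inputs in $K$. Join $z$ to these two inputs, join the target to $z$, and fill the other inputs with Δ-trees. This gives a 2-context $d$ such that $u=d[w,w']$ is a Δ-tree with state $z$. Apply (†) to $cw$ with $e=d[\bullet,w']$, and to $c'w'$ with $e=d[w,\bullet]$.

Suppose now that $K$ is not branching. Then $w=gv$ and $w'=g'v'$, where

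$$v=\sigma(w_1,\dots,w_n),\qquad v'=\sigma(w_1',\dots,w_n'),\qquad o(w_i)=o(w_i'),$$

and the roots of $v$ and $v'$ use the same entry, with target $z_0\in K$. Choose a context $h$ leading from $z$ to $z_0$ within $\Delta$, and put $b=g(hg')(hg)$. The contexts $hg$ and $hg'$ both fix $z_0$. Using Lemma 5.2 for the second tree, we get

$$bv=(ghg'h)\,w,\qquad bv'\equiv g(hg)(hg')v'=(ghgh)\,w'.$$

The contexts $ghg'h$ and $ghgh$ fix $z$, so (†) gives $cbv\equiv cw$ and $c'bv'\equiv c'w'$. Both $cbv$ and $c'bv'$ use exactly the transitions of $\Delta$, because $b$ contains both $g$ and $g'$, each read from $z_0$.

Since the roots of $v$ and $v'$ use an entry, the decompositions of these two trees at $w_1$ and $w_1'$ are full. By induction, $w_1$ and $w_1'$ can be replaced by a common tree $u_1$, preserving the states and transition sets of both trees. We repeat this for $i=2,\dots,n$. Then $u=b\,\sigma(u_1,\dots,u_n)$ proves the claim.

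Taking $c=c'=\bullet$ in the claim gives $s\equiv u\equiv t$. □

*Proof of Theorem 3.1, part 2:* By Lemma 5.4, a regular language satisfying (C) and (S) is a union of some of the finitely many sets

$$\{t:\mathrm{tr}(t)\subseteq\Delta,\ o(t)=\kappa\}\ \setminus\bigcup_{\Delta'\subsetneq\Delta}\{t:\mathrm{tr}(t)\subseteq\Delta'\},$$

where $\kappa$ is an outline relative to $\Delta$. The first set is a finite union of reversible languages by Lemma 5.3. Each subtracted set is accepted by a subautomaton of $Q$, so it is such a union too. Lemmas 3.3 and 3.4 complete the proof. □

The proof of Theorem 3.1 uses only one property of k-roots, namely that their equality is a congruence of finite index. The theorem therefore holds with any such congruence in their place, which is the setting of [4].

## VI. Deciding the Conditions and Finding k

The monoid $M$ can have exponential size, and the number of k-roots can be doubly exponential in $k$. The algorithm constructs neither.

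Let $A$ be the minimal complete automaton of an arbitrary regular language $T$, with state set $P$ and $N=|P|$. Regard contexts as trees over $V\cup\{\bullet\}$, and put

$$L(p)=\{t:A(t)=p\},\qquad \Gamma(p,q)=\{e: ep=eq=q\}.$$

With each condition we associate a list of *critical triples* of languages.

- *Deletion:* $(L(p),\Gamma(p,q),\Gamma(p,q))$, whenever some context sends $q$ to a final state and $p$ to a nonfinal state.
- *Sharing:* $(L(p),\Gamma(p,q),\Gamma(p,q))$, whenever $d[q,p]\ne d[q,q]$ for some 2-context $d$.
- *Commutation:* $(L(p),\ \Gamma(p,q')\cap\Gamma(q,r),\ \Gamma(p,q)\cap\Gamma(q',r'))$, for all states $p,q,q',r,r'$ with $r\ne r'$.

A triple *meets at depth* $k$ if its three languages contain trees with a common k-root.

*Lemma 6.1:* Each of $(\mathrm D_k)$, $(\mathrm S_k)$, $(\mathrm C_k)$ fails if and only if one of its critical triples meets at depth $k$.

*Proof:* Let $t,e,f$ be members of a critical triple with a common k-root. Since $t$ contains no link point, the link points of $e$ and $f$ lie deeper than $k$. Hence $et$, $ft$ and $t$ have the same k-root. Each set $\Gamma(p,q)$ is closed under positive powers, so the defining property of the triple and the minimality of $A$ give a violation. For commutation, note that $e^\omega f^\omega p=r$ and $f^\omega e^\omega p=r'$.

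Conversely, the iterated contexts in a violation are different from $\bullet$. If $e$ is one of them, then $e^{(k+1)\omega}$ acts like $e^\omega$, and its link point lies deeper than $k$. Its k-root is therefore $\mathrm{root}_k(e^{(k+1)\omega}t)=\mathrm{root}_k(t)$. These powers and $t$ belong to a critical triple with $p=A(t)$. For deletion and sharing, take $q=e^\omega p$. For commutation, take $q=f^\omega p$, $q'=e^\omega p$, $r=e^\omega q$ and $r'=f^\omega q'$. □

```
Input:  A complete deterministic automaton for T.
Output: The least k such that T is a finite union of
        k-reversible tree languages, or "none".
Method:
  minimize the automaton; let N be its number of states
  list the critical triples of the three conditions
  for k = 0 to 4N^9
      if no listed triple meets at depth k then return k fi
  end for
  return "none"
EndMethod.
```

Fig. 1. Decision algorithm. For Boolean combinations, the deletion triples are omitted.

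*Example 6.2:* In Example 3.2, let $p=A(a)$ and $q=A(\beta a)$. The state $\delta(\sigma,q,p)$ is final and $\delta(\sigma,q,q)$ is not, so $(L(p),\Gamma(p,q),\Gamma(p,q))$ is critical for sharing. The trees $\alpha^{k+1}a$ and $\alpha^{k+1}\beta\bullet$ show that it meets at every depth. Both versions of the algorithm return "none". □

The bound on $k$ in the next theorem plays the same role as the bound for guarded operations in [11, Prop. 3.2].

**Theorem 6.3:** If $T$ is a finite union of k-reversible tree languages for some $k$, then it is one for some $k\le4N^9$. The algorithm in Fig. 1 finds the least such $k$, or reports that there is none, in time polynomial in the size of the transition table. The same statements hold for Boolean combinations.

*Proof:* Call a map obtained from $\delta$ by fixing a symbol and all inputs but one a *translation*. There are polynomially many translations, and they generate $M$. Let them act coordinatewise on $P^2$.

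A pair $(p,q)$ gives a deletion triple exactly when some path leads from it to a pair whose first state is nonfinal and whose second state is final. It gives a sharing triple exactly when some path leads from it to a pair of distinct states and uses a translation in which one of the fixed inputs is reachable from $q$. That translation corresponds to the lowest common ancestor of the two link points. Hence the $O(N^5)$ critical triples can be listed in polynomial time.

Fix a triple. Its first language is recognized by $A$ with one final state. Each of the other two prescribes the action of a context on at most four states. It is therefore recognized by a partial automaton of polynomial size, with state set $P\cup P^4$ and one final state. The link point receives the four given states, and translations act coordinatewise.

Let $X_k$ be the set of triples of states of these three automata that are reached by three trees with a common k-root. The set $X_0$ is read off from the transitions whose inputs are accessible. A triple belongs to $X_{k+1}$ exactly when it consists of the targets of three transitions with the same symbol and rank whose $i$th inputs form a triple in $X_k$ for every $i$.

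Thus $X_{k+1}$ is computed from $X_k$ in polynomial time by a rule that does not depend on $k$. Since $X_0\supseteq X_1\supseteq\cdots$ and

$$|X_0|\le N(N+N^4)^2\le4N^9,$$

the sequence is constant from $k=4N^9$ on. The critical triple meets at depth $k$ exactly when the triple of final states lies in $X_k$. Lemma 6.1 and Theorem 3.1 now give all the assertions. □

Both classes increase with $k$. The problem for a given $k$, even one written in binary, is therefore solved by comparing it with the output of the algorithm.

## VII. Reverse Definite and Testable Tree Languages

In [3], a language is called *k-reverse definite* if membership depends only on the set of subtrees of depth $k$. It is *k-generalized definite* if membership may also depend on the k-root. Theorems 5.2 and 5.3 of [3] state that all such languages are k-reversible. These statements need correction, even if finite unions and larger values of $k$ are allowed.

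*Example 7.1:* Over a binary symbol $\sigma$ and leaves $a,b$, let $T$ be the set of trees that have $\sigma(b,b)$ as a subtree. This language is 1-reverse definite.

Given $k$, let $t$ be the complete binary tree of depth $k+1$ with all leaves labeled $a$. Obtain $e$ from $t$ by replacing one leaf by $\bullet$ and another by $\sigma(b,b)$. Then $\mathrm{root}_k(et)=\mathrm{root}_k(t)$ and $e^\omega t\in T$, but $t\notin T$. So $(\mathrm D_k)$ fails, and $T$ is not a finite union of k-reversible languages for any $k$. □

The Boolean closure does contain these classes, as a consequence of a more general fact. Following [11], a *k-guarded horizontal swap* exchanges two disjoint subtrees with the same k-root. A *k-guarded vertical swap* replaces a subtree $eft$ by $fet$, where $t$, $ft$ and $eft$ have the same k-root.

**Theorem 7.2:** Every regular tree language closed under k-guarded horizontal and vertical swaps is a Boolean combination of k-reversible languages. In particular, this holds for the k-tame languages of [11], and for the k-reverse definite, k-generalized definite and $(k+1)$-testable languages of [3].

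*Proof:* Condition $(\mathrm C_k)$ is an instance of a vertical swap. For $(\mathrm S_k)$, the tree $d[e^\omega t,t]$ has the same state as $d[e^\omega(e^\omega t),t]$ in the minimal automaton. Exchanging the inner occurrence of $e^\omega t$ with the second argument $t$ gives $d[e^\omega t,e^\omega t]$, and the same swap undoes this step. So Theorem 3.1 applies.

The k-tame languages are closed under both swaps by definition. In the other three classes, membership depends only on the k-root of a tree and the set of $(k+1)$-roots of its subtrees. Both swaps preserve these data. □

## VIII. Conclusions and Future Work

A regular tree language is a Boolean combination of k-reversible languages exactly when the iterated contexts that preserve k-roots commute and can be shared. It is a finite union of k-reversible languages exactly when these contexts can also be deleted. Sharing is thus the only condition that branching adds to the string theory. Both properties can be decided, and the least suitable $k$ found, in polynomial time.

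The proofs construct the decompositions, but the automaton $Q$ is very large. We leave open how many k-reversible languages are needed in the worst case, and how hard it is to find a smallest decomposition. These questions matter if the algorithm of [3] is to be applied to each part separately.

## Appendix
### Proof of Lemma 2.1

The construction adapts the block spreading technique of design theory (see [16]). Identify the states with $\mathbb Z_m$, adding a state if there is none. Let $r$ be the largest rank and $Y=\mathbb Z_m^{r+1}$, with coordinates $y[0],\dots,y[r]$. The new state set is $\mathbb Z_m\times Y$, and an old state $q$ is identified with $(q,0)$.

Fix $\sigma\in V_n$. Let $R\subseteq\mathbb Z_m^{n+1}$ consist of the tuples $(q_0,\dots,q_n)$ for which $\sigma(q_1,\dots,q_n)\to q_0$ is a transition. A *line in direction* $i$ is obtained by fixing all coordinates except the $i$th. The automaton is deterministic and reset free, so each line meets $R$ at most once.

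Hence, for $0\le i\le n$, there is a map $h_i:\mathbb Z_m^{n+1}\to\mathbb Z_m$ that vanishes on $R$ and is bijective on every line in direction $i$. Put $h=(h_0,\dots,h_n,0,\dots,0)$, with values in $Y$. We declare $\sigma((q_1,y_1),\dots,(q_n,y_n))\to(q_0,y_0)$ to be a transition when

$$\sum_{j=0}^n y_j=h(q_0,\dots,q_n)\qquad\text{and}\qquad\sum_{j=0}^n y_j[j]=0 .$$

Suppose that all pairs except $(q_i,y_i)$ are given. The second equation determines $y_i[i]$. Coordinate $i$ of the first equation then determines $h_i(q_0,\dots,q_n)$, and hence $q_i$. Its other coordinates determine the rest of $y_i$. So there is exactly one solution.

For $i=0$ this says that the new automaton is complete and deterministic. For $i\ge1$ it says that it is reset free. Tuples of $R$, with all $y_j=0$, satisfy both equations, so the old transitions are retained. □
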